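# Gaussian Fading Is the Worst Spatially Independent Fading in Three Multiple-Antenna Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch and Lapidoth showed that, on a single-antenna non-coherent channel, Gaussian fading has the smallest capacity pre-log among the stationary ergodic fading processes with a given spectrum and no mass point at zero. This paper treats several receive antennas. The fading processes of different antenna pairs are independent and have no mass point at zero, and their laws are otherwise arbitrary. Gaussian fading is shown to remain the worst in three regimes.

1. For any number of antennas and any spectra that do not depend on the transmit antenna, the pre-log is at least the smaller of $1/2$ and the sum, over the receive antennas, of the measures of the spectral gaps. If this sum is at most $1/2$, it is the Gaussian pre-log.
2. For one transmit antenna and two receive antennas with fading bands of widths $W_1$ and $W_2$, the pre-log is at least $\min\{1,2-W_1-W_2\}$. This is the Gaussian pre-log if the spectra fill their bands.
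3. For $m$ transmit antennas and more than $m$ receive antennas, the pre-log has its coherent value $m$ whenever the fading is sampled from continuous-time stationary processes that fill a common band of width at most $1/(m(m+1))$.

Independence cannot be weakened to uncorrelatedness, and the third result fails for some independent fading that is stationary only in discrete time. The remaining regimes are left open.

## I. Introduction

Most analyses of non-coherent communication assume Gaussian fading. Koch and Lapidoth [1], [2] showed that this assumption is conservative at high signal-to-noise ratio (SNR) if there is one receive antenna. They also allowed several transmit antennas that fade independently. We ask whether the assumption remains conservative with several independently fading receive antennas.

The argument of [1] charges the receiver for learning every fading process, so its bound gets worse with each receive antenna that is used. A comparison with Gaussian fading must instead show that additional antennas help. We shall see that whether they help is not determined by second-order statistics.

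### A. Channel Model

There are $m$ transmit and $n$ receive antennas. The input $x_k\in\mathbb C^m$ produces the output
$$Y_k=H_kx_k+Z_k ,\qquad k\in\mathbb Z. \tag{1}$$
The noise is white, circularly-symmetric and Gaussian, with variance $\sigma^2$ per component. The noise, the fading and the input are independent.

Each entry $\{H^{rt}_k\}$ of the $n\times m$ fading matrix is a stationary ergodic process with finite positive variance and spectral distribution function $F_{rt}$. For $m=1$ we omit the index $t$. We call the fading *spatially independent* if these $mn$ processes are independent. As in [1], we assume throughout that
$$\Pr[H^{rt}_k=0]=0. \tag{2}$$
With $\mu$ denoting Lebesgue measure, the measure of the spectral gap is
$$\gamma_{rt}=\mu(\{\lambda\in[-1/2,1/2]:F_{rt}'(\lambda)=0\}).$$

By the *spectral measure* $\nu$ of an entry we mean $dF$ plus a mass at the origin equal to the squared magnitude of its mean. The entry is *band-limited* to a closed interval $\mathcal B\subset(-1/2,1/2)$ if $\nu$ is carried by $\mathcal B$. Its realizations then extend to entire functions of time,
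$$H(z)=\sum_k H_k\,\varphi(z-k),\qquad z\in\mathbb C. \tag{3}$$
Here the Fourier transform of $\varphi$ is smooth, has compact support in $(-1/2,1/2)$, and equals one near $\mathcal B$.

### B. The Pre-Log

We impose the peak constraint $\|X_k\|\le A$ and set $\mathrm{SNR}=A^2/\sigma^2$. Capacity and pre-log are
$$C(\mathrm{SNR})=\lim_{N\to\infty}\frac1N\sup I(X_1^N;Y_1^N),\qquad \Pi=\varlimsup_{\mathrm{SNR}\to\infty}\frac{C(\mathrm{SNR})}{\log \mathrm{SNR}}.$$
Our lower bounds remain valid if both limits are replaced by lower limits.

Let $\Pi_{\mathrm G}$ be the pre-log of spatially independent Gaussian fading with the same means and spectra, circularly symmetric about its mean. For $n=1$ it equals $\max_t\gamma_{1t}$ [3], [4, Cor. 13]. The outputs of independent antennas are conditionally independent given the input, so their joint information about the input is at most the sum of their individual informations. Also, revealing the fading to the receiver shows that $\Pi\le m$ for every law. Hence
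$$\Pi_{\mathrm G}\le\min\Big\{m,\ \sum_{r=1}^n\max_t\gamma_{rt}\Big\}. \tag{4}$$

For Gaussian fading with a band of width $W$, Etkin and Tse [5] proved the lower bound $\ell(1-\ell W)$, where $\ell=\min\{m,n\}$; see also [6]. The closest work on the benefit of additional receive antennas is that of Morgenshtern *et al.* [7]. For Rayleigh block fading with $m=1$, block length $T$ and covariance rank $Q$, they found, under a nondegeneracy condition, the pre-log $\min\{1-1/T,\,n(1-Q/T)\}$. They left stationary fading open, even in the Gaussian case.

### C. The Main Results

The first theorem allows arbitrary spectra.

**Theorem 1.** *Let the fading be spatially independent and satisfy (2), and suppose that $\gamma_{rt}=\gamma_r$ does not depend on $t$. Then*
$$\Pi\ge\min\Big\{\sum_{r=1}^n\gamma_r,\ \frac12\Big\}.$$
*In particular, $\Pi\ge\Pi_{\mathrm G}$ if $\sum_r\gamma_r\le 1/2$. If $m=1$, then $\Pi\ge\Pi_{\mathrm G}/2$ for all spectra.*

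For band-limited fading the threshold $1/2$ can be passed.

**Theorem 2.** *Let $m=1$ and $n\ge2$. Let the fading be spatially independent and satisfy (2), and let $H^1$ and $H^2$ be band-limited to intervals of lengths $W_1$ and $W_2$. Then*
$$\Pi\ge\min\{1,\ 2-W_1-W_2\}.$$
*In particular, $\Pi=1$ if $W_1+W_2\le1$. If $n=2$ and each $F_r'$ is positive almost everywhere on its interval, then $\Pi\ge\Pi_{\mathrm G}$ for all widths.*

With several transmit antennas we strengthen (2) to the condition that
$$H^{rt}(z)\ \text{has no mass points, for each } z\in\mathbb C. \tag{5}$$
Gaussian fading satisfies (5). So does every fading sampled from a band-limited process that is stationary in continuous time. Indeed, if $\Pr[H(z)=c]>0$, then stationarity and Fubini's theorem show that, with positive probability, $H(z+s)=c$ for a set of real $s$ of positive measure. On that event $H\equiv c$, which contradicts ergodicity and positive variance.

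**Theorem 3.** *Let $n>m$, and let the fading be spatially independent. Suppose that all entries are band-limited to one interval $\mathcal B$ of length $W$ and satisfy (5). Suppose also that both endpoints of $\mathcal B$ are accumulation points of the support of every $dF_{rt}$. Then*
$$\Pi\ge\min\{m,\ (m+1)(1-mW)\}.$$
*In particular, $\Pi=m\ge\Pi_{\mathrm G}$ if $W\le 1/(m(m+1))$.*

In slow fading, one extra receive antenna thus removes the whole pre-log loss, for every law covered by Theorem 3. The comparisons with $\Pi_{\mathrm G}$ follow from (4). Since the theorems apply to ergodic Gaussian fading, they also determine its pre-log in these regimes. They show in particular that the expression proposed in [8] as the exact Gaussian pre-log, which is smaller than $m$, cannot hold for slow fading with $n>m$.

Two of our assumptions cannot be dropped.

**Note 1.** *Let $m=1$, $n\ge2$, $0<W<1$ and $\epsilon>0$. There is a stationary ergodic fading satisfying (2), with uncorrelated entries whose spectra fill a band of width $W$, for which $\Pi\le1-W+\epsilon$. The corresponding Gaussian fading has $\Pi_{\mathrm G}\ge\min\{1,2-2W\}$.*

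**Note 2.** *Let $m=2$, $n\ge3$ and $0<W\le1/6$. If (5) is required only at integer $z$, then there is a fading that satisfies the assumptions of Theorem 3 and has $\Pi<2=\Pi_{\mathrm G}$.*

Section II bounds the pre-log in terms of the kernel of a linearized channel. Jacobians are used in a related way in [7]. Our bound requires no density of the fading and applies to infinite sequences. It is phrased in terms of the information dimension rate of Geiger and Koch [9] and the Murray–von Neumann dimension.

Section III proves the theorems. Theorem 1 rests on a dichotomy: either the linear constraints supplied by the different antennas are linearly independent, or one fading process has small information dimension. Theorems 2 and 3 carry the no-common-zeros conditions of blind channel identification [10], [11] from transfer functions to sample paths in complex time. Section IV proves the notes.

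## II. A Capacity Lower Bound

All processes are defined on a probability space with an invertible measure-preserving shift, and they are stationary under this shift. The space need not be ergodic, and we enlarge it by independent stationary processes when convenient. The symbol $\mathcal G$ denotes a shift-invariant $\sigma$-field.

### A. Information Dimension

We write $\mathrm{Ent}$ for entropy and $\mathrm{ent}(U|\mathcal G)=\lim_N \frac1N\mathrm{Ent}(U_1^N|\mathcal G)$ for the entropy rate. Conditioning on a process means conditioning on its whole trajectory. For discrete processes whose samples have finite entropy, we have the chain rule [12, Ch. 2]
$$\mathrm{ent}(U,V|\mathcal G)=\mathrm{ent}(U|\mathcal G)+\mathrm{ent}(V|U,\mathcal G).$$

Let $[V]_\delta$ be obtained by rounding the real and imaginary parts of $V$ down to multiples of $\delta$, and put $L=\log\delta^{-2}$. For processes of finite variance, define
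$$d(V|U,\mathcal G)=\varlimsup_{\delta\downarrow0}\ \frac1L\,\mathrm{ent}\big([V]_\delta\,\big|\,[U]_\delta,\mathcal G\big).$$
Conditioning does not increase $d$. The chain rule gives two further properties.

- **(D1)** $d(V,V'|U,\mathcal G)\le d(V|U,\mathcal G)+d(V'|V,U,\mathcal G)$.
- **(D2)** Adjoining to $\mathcal G$ a discrete process whose samples have finite entropy does not change $d$.

We shall also use the fact that a random integer vector of length $O(N)$ and mean squared norm $O(N)$ has entropy $O(N)$. Constants in $O(\cdot)$ never depend on $\delta$, and $N$ tends to infinity before $\delta$ tends to zero.

Scale (1) so that $A=1$ and $\sigma=\delta$. Let $X$ be a stationary input that does not depend on $\delta$ and satisfies $\mathrm{ent}([X]_\delta)\ge mL-O(1)$. On blocks of length $N$,
$$I(X;Y)\ge \mathrm{Ent}([X]_\delta)-\mathrm{Ent}([X]_\delta\,|\,[HX]_\delta)-\mathrm{Ent}([HX]_\delta\,|\,Y).$$
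The last term is at most $\mathrm{Ent}([HX]_\delta-[Y]_\delta)=O(N)$. Therefore
$$\Pi\ge m-d(X|HX). \tag{6}$$

### B. The Dimension of a Stationary Subspace

A *stationary operator* is a random operator $\mathsf A:\ell^2(\mathbb Z;\mathbb C^p)\to\ell^2(\mathbb Z;\mathbb C^{p'})$ of essentially bounded norm such that the shift carries the block $\mathsf A_{k,l}$ to $\mathsf A_{k+1,l+1}$. For $p=p'$, let $\tau(\mathsf A)=\mathsf E[\operatorname{tr}\mathsf A_{0,0}]$.

A *stationary subspace* $\mathcal E$ is the range of a stationary orthogonal projection $\mathsf P_{\mathcal E}$, and $\dim\mathcal E=\tau(\mathsf P_{\mathcal E})$. This dimension is zero only if $\mathcal E=\{0\}$ almost surely. Kernels, closed ranges, closed sums and intersections are again stationary. An overline will denote closure. There are two basic examples.

- If $\Lambda\subset\mathbb Z$ is a stationary random set, then $\ell^2(\Lambda)$ has dimension $|\Lambda|:=\Pr[0\in\Lambda]$.
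- The space $\mathcal P(G)$ of sequences whose Fourier transform vanishes outside $G$ has dimension $\mu(G)$.

Stationarity gives $\tau(\mathsf A^*\mathsf A)=\tau(\mathsf A\mathsf A^*)$. Applied to the partial isometry in the polar decomposition of $\mathsf A\mathsf P_{\mathcal E}$, this yields
$$\dim\mathcal E=\dim(\mathcal E\cap\ker\mathsf A)+\dim\overline{\mathsf A\mathcal E}. \tag{7}$$
In particular, $\dim\mathcal E\le\dim\mathcal E'$ if a stationary operator maps $\mathcal E$ injectively into $\mathcal E'$.

Let $\mathsf Q_N$ be the projection onto the times $1,\dots,N$, and regard $\mathsf A_N=\mathsf Q_N\mathsf A\mathsf Q_N$ as a finite matrix. In Hilbert–Schmidt norm,
$$\mathsf E\|\mathsf Q_N\mathsf A-\mathsf A\mathsf Q_N\|_{\rm HS}^2=\sum_j2\min\{|j|,N\}\,\mathsf E\|\mathsf A_{0,j}\|_{\rm HS}^2=o(N). \tag{8}$$
It follows that $\frac1N\mathsf E\operatorname{tr}(\mathsf A_N^*\mathsf A_N)^j\to\tau((\mathsf A^*\mathsf A)^j)$ for every $j$, so the corresponding spectral distributions converge weakly. Let $\kappa_{\mathsf A}(\eta)$ be the trace $\tau$ of the spectral projection of $\mathsf A^*\mathsf A$ for $[0,\eta^2]$. Then
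$$\varlimsup_{N\to\infty}\frac1N\,\mathsf E\,\#\{\text{eigenvalues of }\mathsf A_N^*\mathsf A_N\text{ in }[0,\eta^2]\}\le\kappa_{\mathsf A}(\eta),\qquad \lim_{\eta\downarrow0}\kappa_{\mathsf A}(\eta)=\dim\ker\mathsf A. \tag{9}$$
If $\|\mathsf A'-\mathsf A\|\le\eta$, this spectral projection is injective on $\ker\mathsf A'$. Hence
$$\dim\ker\mathsf A'\le\kappa_{\mathsf A}(\eta). \tag{10}$$

### C. Linearization

We say that a stationary operator $\Psi$ *checks* a process $V$ if $\mathsf E\|\Psi_NV_1^N\|^2=o(N)$. We need three kinds of checks.

- **(C1)** Let $G\subset(-1/2,1/2)$ be compact and have measure zero under the spectral measure $\nu$ of a scalar process $V$. Then $\mathsf P_{\mathcal P(G)}$ checks $V$. Indeed, the expectation is at most $N\int(\Phi_N*1_G)\,d\nu$, where $\Phi_N$ is the Fejér kernel. The integrand is at most one and tends to zero off $G$.
- **(C2)** Let $\|\Psi_{k,l}\|\le a_{k-l}$ for a deterministic summable sequence $a$, let $V$ have finite variance, and let $\Psi V=0$. Then $\Psi$ checks $V$, because the $k$th component of $\Psi_NV_1^N$ equals $-\sum_{l\notin[1,N]}\Psi_{k,l}V_l$.
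- **(C3)** Let $\mathcal S\subset\ker\Psi$ be a stationary subspace, and let $V$ be obtained by applying $\mathsf P_{\mathcal S}$ to independent white Gaussian noise. Then $\Psi$ checks $V$ by (8), because the expectation equals $\mathsf E\|\mathsf Q_N\Psi(\mathsf Q_N\mathsf P_{\mathcal S}-\mathsf P_{\mathcal S}\mathsf Q_N)\|^2_{\rm HS}$.

**Lemma 1.** *Let $V$ be a $\mathbb C^p$-valued process of finite variance, checked by a $\mathcal G$-measurable stationary operator $\Psi$. Let $f_k:\mathbb C^p\to\mathbb C^{p'}$ be polynomial maps of degree at most two whose coefficients form a bounded $\mathcal G$-measurable stationary process. Write $f(V)=\{f_k(V_k)\}$. Then*
$$d(V\,|\,f(V),\mathcal G)\le\dim\mathcal K,\qquad \mathcal K=\{u\in\ell^2:\ \Psi u=0,\ \ f_k'(V_k)u_k=0\ \text{for all }k\}.$$

*Proof.* Let $\mathsf Ju=(\{f_k'(V_k)u_k\},\Psi u)$. Dividing $f'_k(V_k)$ by $1+\|V_k\|$ turns $\mathsf J$ into a stationary operator with kernel $\mathcal K$, and it does not increase $\mathsf J_N^*\mathsf J_N$. Fix $\epsilon>0$. By (9) there is an $\eta>0$ such that, for large $N$, the expected number of eigenvalues of $\mathsf J_N^*\mathsf J_N$ in $[0,9\eta^2]$ is at most $(\dim\mathcal K+\epsilon)N$.

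Choose $\rho$ so small that each $f_k'$ varies by at most $\eta$ in norm over each cell of the quantizer $[\cdot]_\rho$. From now on, $V$ denotes the block $V_1^N$. Let $\hat{\mathsf J}$ be the matrix $\mathsf J_N$ with $[V]_\rho$ in place of $V$. Let $\mathsf P$ be the spectral projection of $\hat{\mathsf J}^*\hat{\mathsf J}$ for $[0,4\eta^2]$. Since $\|\hat{\mathsf J}-\mathsf J_N\|\le\eta$,
$$\mathsf E[\operatorname{rank}\mathsf P]\le(\dim\mathcal K+\epsilon)N.$$

The vector $\mathsf P(V-[V]_\rho)$ lies in a ball of radius $\rho\sqrt{2pN}$ in the range of $\mathsf P$. This ball can be covered by $(1+2\rho/\delta)^{2\operatorname{rank}\mathsf P}$ balls of radius $\delta\sqrt{2pN}$. Let the side information $S$ consist of $[V]_\rho$ and the index of a small ball that contains the vector. The projection $\mathsf P$ is determined by $[V]_\rho$ and $\mathcal G$, so
$$\mathrm{Ent}(S|\mathcal G)\le(\dim\mathcal K+\epsilon)NL+O(N). \tag{11}$$

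Let $V'$ be a conditionally independent copy of $V$ given $S$, $[f(V)]_\delta$ and $\mathcal G$, and put $\Delta=V-V'$. Both $\|\mathsf P\Delta\|$ and $\|f(V)-f(V')\|$ are $O(\delta\sqrt N)$. Since $f_k$ has degree at most two,
$$f_k(V_k)-f_k(V_k')=f_k'\Big(\frac{V_k+V_k'}2\Big)\Delta_k,$$
and the midpoint lies in the same $\rho$-cell as $V_k$. Therefore
$$2\eta\big(\|\Delta\|-\|\mathsf P\Delta\|\big)\le\|\hat{\mathsf J}\Delta\|\le\|f(V)-f(V')\|+\|\Psi_N\Delta\|+\eta\|\Delta\|.$$
As $\Psi$ checks $V$, we obtain $\mathsf E\|\Delta\|^2\le O(\delta^2N)+o(N)$. For large $N$ it follows that
$$\mathrm{Ent}([V]_\delta\,|\,S,[f(V)]_\delta,\mathcal G)\le\mathrm{Ent}([V]_\delta-[V']_\delta)=O(N).$$
Add (11) and divide by $NL$. The lemma follows by letting $N\to\infty$, $\delta\downarrow0$ and $\epsilon\downarrow0$, in this order. ∎

## III. Asymptotic Analysis

### A. Arbitrary Spectra: Proof of Theorem 1

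We use one transmit antenna, so assume $m=1$. Let $X$ be IID and uniform on the annulus $1/2\le|x|\le1$.

By the Lebesgue decomposition and inner regularity, there are compact sets $G_r$ with $\nu_r(G_r)=0$ such that
$$\beta:=\sum_r\mu(G_r)\le\frac12$$
and $\beta$ is as close as we wish to $\min\{\sum_r\gamma_r,1/2\}$. By (6), it suffices to show that $d(X|HX)\le1-\beta$.

Put $w_k=\lceil1+\|H_k\|\rceil$ and $h^r_k=H^r_k/w_k$. The samples of $w$ have finite entropy, and $|h_k^r|\le1$. With products of sequences taken pointwise, define
$$\mathcal C=\overline{h^1\mathcal P(-G_1)+\dots+h^n\mathcal P(-G_n)}.$$
This is the space of linear constraints supplied by the antennas.

In this proof, a *set* is a stationary random subset of $\mathbb Z$ that is a function of $(H,X)$. Sets are identified if they agree almost surely. We write $V_\Lambda$ for the process that equals $V$ on $\Lambda$ and zero elsewhere.

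**Step 1: Removing the times at which the input is at least half resolved.** Call $\Lambda$ *good* if $d(X_\Lambda|HX)\le|\Lambda|/2$. The empty set is good, and by (D1) the union of two disjoint good sets is good. Since $X$ is bounded, $d(X_\Sigma)\le|\Sigma|$ for every set $\Sigma$, so increasing unions of good sets are good. Hence there is a maximal good set $\Lambda$.

Let $\Sigma'\subset\Lambda^c$ satisfy $|\Sigma'|>0$, and fix $r$. By maximality, $\Sigma'$ is not good. Apply Lemma 1 to $V=(H^r_{\Sigma'},X_{\Sigma'})$ with $\Psi=0$, taking $f_k(a,x)=(a,ax)$ on $\Sigma'$ and $f_k(a,x)=(a,x)$ elsewhere. The kernel is trivial by (2). With (D2), this gives $d(X_{\Sigma'}|H^r_{\Sigma'},HX)=0$. By (D1),
$$d(H^r_{\Sigma'})\ge d(X_{\Sigma'}|HX)>\frac{|\Sigma'|}2. \tag{12}$$

**Step 2: The constraints add up on $\Lambda^c$.** Let $R(\Sigma)=\dim\overline{1_\Sigma\mathcal C}$. We claim that
$$R(\Lambda^c)\ge\beta|\Lambda^c|. \tag{13}$$
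For $\Sigma'\subset\Sigma$, (7) gives
$$R(\Sigma)-R(\Sigma\setminus\Sigma')=\dim\big(\overline{1_\Sigma\mathcal C}\cap\ell^2(\Sigma')\big)\in[0,|\Sigma'|].$$
In particular, $R$ is continuous along decreasing sequences of sets.

Suppose that $\epsilon:=\beta|\Lambda^c|-R(\Lambda^c)$ is positive. By continuity, there is a minimal set $\Sigma\subset\Lambda^c$ with $\beta|\Sigma|-R(\Sigma)\ge\epsilon$. Minimality implies
$$\dim\big(\overline{1_\Sigma\mathcal C}\cap\ell^2(\Sigma')\big)<\beta|\Sigma'|\qquad\text{whenever }\Sigma'\subset\Sigma,\ |\Sigma'|>0. \tag{14}$$

Define
$$\mathcal E_r=\overline{1_\Sigma\mathcal P(-G_r)},\qquad \mathcal U_0=\{0\},\qquad \mathcal U_r=\overline{\mathcal U_{r-1}+h^r\mathcal E_r},$$
so that $\mathcal U_n=\overline{1_\Sigma\mathcal C}$. The positive contraction $1_\Sigma\mathsf P_{\mathcal P(-G_r)}1_\Sigma$ has its range in $\mathcal E_r$. Taking its trace gives $\dim\mathcal E_r\ge\mu(G_r)|\Sigma|$.

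Consider the map $(v,c)\mapsto h^rv-c$ on $\mathcal E_r\times\mathcal U_{r-1}$. If it were almost surely injective for every $r$, then (7) would give $R(\Sigma)\ge\beta|\Sigma|$. Hence, for some $r$, its kernel $\mathcal S$ has positive dimension. Fix this $r$, and let
$$\Sigma'=\{k:\ v_k\ne0\text{ for some }(v,c)\in\mathcal S\}.$$
Then $\Sigma'\subset\Sigma$ and $|\Sigma'|>0$. Put $\mathcal E=\mathcal E_r\cap\ell^2(\Sigma')$ and $\mathcal U=\mathcal U_{r-1}\cap\ell^2(\Sigma')$. The space $\mathcal E\times\mathcal U$ contains $\mathcal S$, and the map sends it into $\mathcal U_n\cap\ell^2(\Sigma')$. By (7) and (14),
$$\dim\mathcal E+\dim\mathcal U-\dim\mathcal S<\beta|\Sigma'|\le\frac{|\Sigma'|}2. \tag{15}$$

We now show that the left side of (15) is an upper bound on $d(H^r_{\Sigma'})$. The reason is that a generic element of $\mathcal S$ determines $h^r$ on $\Sigma'$ as the ratio $c/v$. The argument is an entropy version of the usual dimension count for an incidence correspondence.

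Let $\mathcal G$ be generated by $H^1,\dots,H^{r-1}$, $w$, $\Sigma$ and $\Sigma'$. The spaces $\mathcal E$ and $\mathcal U$ are $\mathcal G$-measurable. Let $\zeta=(\tilde v,\tilde c)$ be obtained by applying $\mathsf P_{\mathcal S}$ to independent unit-variance white complex Gaussian noise. Almost surely, $\tilde c=h^r\tilde v$, and $\tilde v_k\neq0$ for all $k\in\Sigma'$.

Apply Lemma 1 to $V=(H^r_{\Sigma'},\tilde v,\tilde c)$ with
$$f_k(a,v,c)=\begin{cases}av/w_k-c,&k\in\Sigma',\\ a,&k\notin\Sigma'.\end{cases}$$
Then $f(V)=0$. Let $\Psi$ project the last two components onto the orthogonal complement of $\mathcal E\times\mathcal U$. It checks $V$ by (C3). The last two components of an element of $\mathcal K$ lie in $\mathcal E\times\mathcal U$, and they determine the first because $\tilde v$ has no zeros on $\Sigma'$. Hence
$$d(H^r_{\Sigma'},\zeta\,|\,\mathcal G)\le\dim\mathcal E+\dim\mathcal U. \tag{16}$$

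Let $\mathcal F\supset\mathcal G$ be generated by $(H,X)$. Given $\mathcal F$, the block $\zeta_1^N$ is Gaussian with covariance $\mathsf K=(\mathsf P_{\mathcal S})_N$, whose eigenvalues lie in $[0,1]$. For an independent standard Gaussian vector $Z'$,
$$\begin{aligned}\mathrm{Ent}([\zeta_1^N]_\delta|\mathcal F)&\ge I(\zeta_1^N;\zeta_1^N+\delta Z'\,|\,\mathcal F)-O(N)\\&=\mathsf E\log\det(\mathsf I+\delta^{-2}\mathsf K)-O(N)\\&\ge NL\dim\mathcal S-O(N).\end{aligned}$$
The first step holds because the quantization error is $O(\delta)$ in each component. The last step uses $\log(1+\delta^{-2}x)\ge xL$ for $0\le x\le1$. By the chain rule,
$$\mathrm{ent}([H^r_{\Sigma'}]_\delta,[\zeta]_\delta\,|\,\mathcal G)\ge\mathrm{ent}([H^r_{\Sigma'}]_\delta\,|\,\mathcal G)+L\dim\mathcal S-O(1).$$
Together with (15) and (16), this gives $d(H^r_{\Sigma'}|\mathcal G)<|\Sigma'|/2$.

Spatial independence now removes the conditioning. By (D2), we may first drop $w$, $\Sigma$ and $\Sigma'$ from $\mathcal G$. A block of $N$ samples of $H^r_{\Sigma'}$ is a function of $H^r$ and of $N$ binary variables. Its mutual information with $(H^1,\dots,H^{r-1})$ is therefore at most $N\log2$. Thus
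$$d(H^r_{\Sigma'})=d(H^r_{\Sigma'}|\mathcal G)<\frac{|\Sigma'|}2.$$
This contradicts (12) and proves (13).

**Step 3: Conclusion.** Apply Lemma 1 to $V=(H,X)$ with $f(V)=(HX,X_\Lambda)$, with $\mathcal G$ generated by $\Lambda$, and with the checks (C1) for $G_1,\dots,G_n$. An element $(u^1,\dots,u^n,y)$ of $\mathcal K$ satisfies
$$u^rX+H^ry=0,\qquad u^r\perp\mathcal P(G_r),\qquad y=0\text{ on }\Lambda.$$
Put $\xi=-wy/X$, so that $u^r=h^r\xi$. Since $|\xi_k|\le4|y_k|+2\|u_k\|$, the map $(u,y)\mapsto\xi$ is bounded on $\mathcal K$. It is also injective. Moreover, $\xi\in\ell^2(\Lambda^c)$, and $\sum_kc_k\xi_k=0$ for all $c\in\mathcal C$. By (13),
$$\dim\mathcal K\le|\Lambda^c|-R(\Lambda^c)\le(1-\beta)|\Lambda^c|.$$
Finally, (D1), (D2) and $\beta\le1/2$ give
$$d(X|HX)\le d(X_\Lambda|HX)+d(X|X_\Lambda,HX)\le\frac{|\Lambda|}2+(1-\beta)|\Lambda^c|\le1-\beta. \qquad ∎$$

### B. Band-Limited Fading in Complex Time

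Let $H$ be a scalar fading process band-limited to $\mathcal B$. Almost surely $H_k=O(|k|)$, so its Fourier series is a periodic distribution. Its pairing with a smooth function supported off $\mathcal B$ has zero second moment. Testing against countably many such functions shows that the distribution almost surely vanishes off $\mathcal B$.

Thus (3) is the Fourier–Laplace transform of a distribution supported in $\mathcal B$, and $H(k)=H_k$. We extend sequences in $\mathcal P(\mathcal B)$ to entire functions in the same way.

For the transform $g$ of a compactly supported distribution, let $\operatorname{band}(g)$ be the convex hull of the support. We use two classical facts about such functions $g,\tilde g\not\equiv0$.

- **(T1)** $\operatorname{band}(g\tilde g)=\operatorname{band}(g)+\operatorname{band}(\tilde g)$. This is the theorem of supports [13, Thm. 4.3.3].
- **(T2)** The number of zeros of $g$ in $|z|\le s$, counted with multiplicity, is $2s\,\mu(\operatorname{band}(g))+o(s)$. This follows from the Cartwright–Levinson theorem [14, Lecture 17]. We say that the zeros have *density* $\mu(\operatorname{band}(g))$.

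The interval $\operatorname{band}(H)$ is shift-invariant, so by ergodicity it is almost surely constant. Every smooth filter supported off this interval annihilates $H$. Hence $H$ is band-limited to it.

By the *band check* for $\mathcal B$ we mean a filter with a smooth frequency response that vanishes exactly on $\mathcal B$. Its kernel is $\mathcal P(\mathcal B)$, and it checks $H$ by (C2).

### C. Two Receive Antennas: Proof of Theorem 2

Keep only the first two receive antennas, and use the input of Section III-A. By shrinking the intervals, we may assume that $\mathcal B_r=\operatorname{band}(H^r)$ almost surely.

Let $\mathcal A=\{z\in\mathbb C:\Pr[H^2(z)=0]>0\}$. This set is invariant under integer shifts, and it is countable. Otherwise some disc would contain infinitely many points at which $H^2$ vanishes with probability bounded away from zero. Then $H^2$ would, with positive probability, have infinitely many zeros in that disc and vanish identically, contrary to (2).

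Condition on $H^1$, which has countably many zeros. By independence, almost surely every common zero of $H^1$ and $H^2$ lies in $\mathcal A$. We deal with the zeros in $\mathcal A$ by revealing nearly all of them to the receiver.

Enumerate the points of $\mathcal A$ with real part in $[0,1)$ as $a_1,a_2,\dots$, and let $M_{j,k}\geq 0$ be the order of vanishing of $H^1$ at $a_j+k$. The ergodic theorem and (T2), applied to finitely many $j$ at a time, give $\sum_j\mathsf E[M_{j,0}]\le W_1$. Fix a small $\epsilon>0$. For large $K$, the truncated orders $M'_{j,k}=\min\{M_{j,k},K\}\,1\{j\le K\}$ satisfy
$$\epsilon':=\sum_j\mathsf E[M_{j,0}-M'_{j,0}]<\epsilon.$$
Let $\mathcal G$ be generated by the finite-valued process $M'$.

Apply Lemma 1 to $V=(H,X)$ and $f(V)=HX$. Let $\Psi$ consist of the two band checks and of the functionals
$$u^1\mapsto 1\{s<M'_{j,k}\}\sum_lu^1_l\,\varphi^{(s)}(a_j+k-l),\qquad j\le K,\quad 0\le s<K,\quad k\in\mathbb Z.$$
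This operator checks $V$ by (C2). By (6) and (D2), $\Pi\ge1-\dim\mathcal K$. An element $(u^1,u^2,y)$ of $\mathcal K$ has the following properties:

- $u^r\in\mathcal P(\mathcal B_r)$ for $r=1,2$;
- $u^r_kX_k+H^r_ky_k=0$ for all $k$ and $r$;
- $u^1$ vanishes to order at least $M'_{j,k}$ at $a_j+k$.

Consequently, the entire function $g=u^1H^2-u^2H^1$ vanishes on $\mathbb Z$. Its band lies in $\mathcal B_1+\mathcal B_2$.

Let $\Theta$ and $\Theta'$ be Bernoulli subsets of $\mathbb Z$, independent of everything else, with densities $\theta=(W_1+W_2-1)^++\epsilon<1$ and $\epsilon$. Consider the stationary operator that maps an element of $\mathcal K$ to
$$\bigg(\Big\{\frac{g(k+1/2)}{1+\|H(k+1/2)\|}\Big\}_{k\in\Theta},\ \{u^1_k\}_{k\in\Theta'}\bigg).$$
We show that it is injective. If the image is zero, then $g$ has zeros of density at least $1+\theta>W_1+W_2$. By (T2), $g\equiv0$, that is, $u^1H^2=u^2H^1$.

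It follows that $u^1$ inherits, with multiplicity, every zero of $H^1$ outside $\mathcal A$. By the ergodic theorem, the zeros in $\mathcal A$ that it does not inherit have upper density at most $\epsilon'$. In addition, $u^1$ vanishes on $\Theta'$, where $H^1$ does not. Its zeros therefore have density at least $W_1-\epsilon'+\epsilon>W_1$, and (T2) gives $u^1\equiv0$. Then $y=0$ by (2), and so $u^2=0$.

By (7), $\dim\mathcal K\le\theta+\epsilon$. Letting $\epsilon\downarrow0$ gives $\Pi\ge1-(W_1+W_2-1)^+$. ∎

### D. Several Transmit Antennas: Proof of Theorem 3

Keep only $m+1$ receive antennas. We may assume that $mW<1$, since otherwise the bound is trivial. Let $D_j$ be the leading $j\times j$ minor of $H(z)$, with $D_0=1$.

**Lemma 2.** *Under the assumptions of Theorem 3, almost surely $\operatorname{band}(D_j)=j\mathcal B$ for all $j\le m$, and $H(z)$ has rank $m$ for every $z\in\mathbb C$.*

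*Proof.* Let $b$ be an endpoint of $\mathcal B$, and let $g$ be a deterministic function with band in $\mathcal B$. We first show that
$$\Pr[\,b\notin\operatorname{band}(H^{rt}-g)\,]=0. \tag{17}$$
Otherwise, with positive probability, the transforms of $H^{rt}$ and $g$ agree on some fixed neighborhood of $b$. Pass $H^{rt}$ through a filter whose smooth frequency response $\psi$ is supported in this neighborhood and has $\psi(b)\ne0$. The output is stationary and ergodic, and it equals one fixed sequence with positive probability. It is therefore periodic, so its spectral measure $|\psi|^2\nu_{rt}$ has finite support. This contradicts the assumption on $b$ and proves (17).

We prove the first claim by induction on $j$. Write $D_j=H^{jj}D_{j-1}+E$, where $E$ does not involve $H^{jj}$, and condition on all the other entries. Suppose that two realizations $g$ and $\tilde g$ of $H^{jj}$ both lead to $jb\notin\operatorname{band}(D_j)$. Then $jb\notin\operatorname{band}((\tilde g-g)D_{j-1})$. By (T1) and the induction hypothesis, $b\notin\operatorname{band}(\tilde g-g)$. By (17), such realizations form a null set. This holds for both endpoints, so $\operatorname{band}(D_j)=j\mathcal B$.

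For the second claim, we show by induction that the upper left $(j+1)\times j$ block has rank $j$ at every $z$. The case $j=0$ is empty. For $j\ge1$, only the countably many zeros of $D_j$ need attention. At such a zero $z$, the leading $j\times j$ block has rank $j-1$ by the induction hypothesis, so its kernel is spanned by one vector $v\ne0$. The larger block loses rank only if
$$\sum_{t\le j}H^{j+1,t}(z)\,v_t=0.$$
Given the first $j$ rows, $z$ and $v$ are fixed. The sum is then a nontrivial linear combination of independent variables without mass points, so it vanishes with probability zero. A countable union over the zeros completes the proof. ∎

We superimpose weak data on orthogonal pilots. Let $p_k$ run cyclically through the standard basis of $\mathbb C^m$, with a uniformly distributed phase. Let $U_k$ be IID and uniform on the unit ball, and put
$$X_k=\tfrac12(p_k+\alpha U_k),\qquad 0<\alpha<1.$$
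Lemma 1 with the band checks, together with (6), gives $\Pi\ge m-\dim\mathcal K_\alpha$. Here $\mathcal K_\alpha$ is the kernel of the stationary operator
$$(u,y)\mapsto\bigg(\Big\{\frac{u_kX_k+H_ky_k}{1+\|H_k\|}\Big\},\ \Psi u\bigg),$$
where $u_k$ is an $(m+1)\times m$ matrix and $y_k\in\mathbb C^m$. This operator converges uniformly in norm as $\alpha\downarrow0$. By (9) and (10),
$$\Pi\ge m-\dim\mathcal K_0 .$$

Let $(u,y)\in\mathcal K_0$, and let $u^t$ be the $t$th column of $u$. At the times when $p_k$ is the $t$th basis vector, $u^t_k$ lies in the column space of $H_k$. Hence the entire function
$$g_t(z)=\det[\,H(z),\,u^t(z)\,]$$
vanishes on a coset of $m\mathbb Z$. Its band lies in $(m+1)\mathcal B$.

Let $\Theta$ and $\Theta'$ be independent Bernoulli sets with densities $\theta=((m+1)W-1/m)^++\epsilon$ and $\epsilon$. Since $mW<1$, we have $\theta<1$ for small $\epsilon$. Map $(u,y)$ to
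$$\bigg(\Big\{\frac{g_t(k+1/2)}{(1+\|H(k+1/2)\|)^m}\Big\}_{k\in\Theta,\ t\le m},\ \{u_k\}_{k\in\Theta'}\bigg).$$
This is a stationary operator, and we show that it is injective on $\mathcal K_0$.

If the image is zero, then $g_t$ has zeros of density at least $1/m+\theta>(m+1)W$, so $g_t\equiv0$. By Lemma 2, $u^t(z)=H(z)c(z)$ for a unique vector $c(z)$. The function $c$ is entire, because near each point it is given by Cramer's rule with a nonvanishing minor. It vanishes on $\Theta'$.

By Cramer's rule, $c_iD_m$ is the determinant of an $m\times m$ matrix whose entries have bands in $\mathcal B$. Its band therefore lies in $m\mathcal B$. By Lemma 2 and (T2), however, its zeros have density at least $mW+\epsilon$. Hence $c_i\equiv0$ for every $i$. Thus $u=0$, and then $y=0$ because $H_k$ has rank $m$.

By (7), $\dim\mathcal K_0\le m\theta+m(m+1)\epsilon$. Letting $\epsilon\downarrow0$ gives
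$$\Pi\ge m-\big(m(m+1)W-1\big)^+=\min\{m,\ (m+1)(1-mW)\}. \qquad ∎$$

## IV. Two Counterexamples

Put $B=W/2$. By a *bounded noise* on an interval we mean IID variables, uniform on the unit disc, passed through a filter whose smooth frequency response is nonzero exactly on the interior of that interval. Such a process is bounded, has mean zero and is mixing, and its samples have densities.

### A. Proof of Note 1

We may assume that $\epsilon<W$. Let $g$ be a zero-mean Gaussian process with a flat spectrum on $[-B+\epsilon/2,B-\epsilon/2]$. Let $a^1,\dots,a^n$ be independent bounded noises on $[-\epsilon/2,\epsilon/2]$, independent of $g$. The processes $H^r=ga^r$ are jointly mixing and uncorrelated, they satisfy (2), and their spectra fill $[-B,B]$.

Reveal $a=(a^1,\dots,a^n)$ to the receiver. Since $a$ is bounded, the output can be simulated from that of the single-antenna channel with fading $g$, at an SNR larger by a constant factor. By [3], $\Pi\le1-(W-\epsilon)$. The bound on $\Pi_{\mathrm G}$ follows from Theorem 2. ∎

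### B. Proof of Note 2

Choose pairwise coprime integers $q_1,\dots,q_n>1/W$, and let $q$ be their product. Let $J$ be uniform modulo $q$, and put $\omega(z)=e^{i2\pi(z+J-1/2)/q}$. Let $a^r$ be a bounded noise on $[-B,B-1/q_r]$, with $J,a^1,\dots,a^n$ independent. Define the first column of the fading by
$$H^{r1}=(1-\omega^{q/q_r})\,a^r .$$
Let the second column be independent of the first and consist of independent zero-mean Gaussian processes with flat spectra on $\mathcal B=[-B,B]$.

The entry $H^{r1}$ depends on $J$ only through $J\bmod q_r$. By the Chinese remainder theorem, all entries are independent. They are jointly ergodic, since they are generated by an ergodic rotation and an independent mixing process. Their spectra are absolutely continuous, lie in $\mathcal B$ and reach both endpoints. At integer times they have no mass points. Theorem 3 gives $\Pi_{\mathrm G}=2$.

The vector process $b$ with entries
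$$b^r=\frac{H^{r1}}{1-\omega}=a^r\sum_{l=0}^{q/q_r-1}\omega^l$$
is bounded, and its entries have bands in $[-B,B-1/q]$. Multiplication by $b$ thus maps $\mathcal P([0,1/q])$ boundedly into $\mathcal P(\mathcal B)^n$.

Let $s$ be an independent Gaussian process with spectral density $\alpha1_{[0,1/q]}$. For small $\alpha>0$, the conditional covariance operator of $bs$ given $(J,a)$ is dominated by the covariance operator of the second column. We may therefore realize that column as $\tilde H+bs$, where $\tilde H$ is conditionally Gaussian given $(J,a)$, and $s$ is independent of $(J,a,\tilde H)$.

Reveal $(J,a,\tilde H)$ to the receiver and set $\sigma=1$. Writing $X^1$ and $X^2$ for the two input sequences, we have
$$Y=b\big((1-\omega)X^1+sX^2\big)+\tilde HX^2+Z.$$
With new unit-variance white Gaussian noises $Z'$ and $Z''$, put
$$T'=(1-\omega)X^1+sX^2+Z',\qquad T''=X^2+Z''.$$
The difference $Y-bT'-\tilde HT''$ has bounded variance. Hence $Y$ carries only $O(N)$ further nats about a block of inputs once $T'$ and $T''$ are known. If $\mathsf K$ is the covariance of $s_1^N$ and $\mathsf X=\operatorname{diag}(X^2_1,\dots,X^2_N)$, then, with $h$ denoting the differential entropy of a block,
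$$I(X_1^N;Y_1^N)\le h(T')+h(T'')-\mathsf E\log\det(\mathsf I+\mathsf X\mathsf K\mathsf X^*)+O(N).$$

Let $M$ be the expected number of times $k\le N$ at which the second input has squared magnitude at least $\sqrt{\mathrm{SNR}}$. Describing these times costs at most $N\log2$ nats, so
$$h(T')\le N\log\mathrm{SNR}+O(N),\qquad h(T'')\le\frac{N+M}2\log\mathrm{SNR}+O(N).$$
The principal submatrix of $\mathsf K/\alpha$ at these times has eigenvalues in $[0,1]$ and diagonal entries $1/q$. By monotonicity of the determinant and concavity of the logarithm,
$$\mathsf E\log\det(\mathsf I+\mathsf X\mathsf K\mathsf X^*)\ge\frac Mq\log\big(1+\alpha\sqrt{\mathrm{SNR}}\big).$$
The coefficient of $\log\mathrm{SNR}$ in the resulting bound is $\frac32N+\frac12M(1-1/q)$. Since $M\le N$, we conclude that $\Pi\le2-1/(2q)$. ∎

## V. Summary and Conclusion

We have extended the extremal property of Gaussian fading to several independently fading receive antennas in three regimes: arbitrary spectra whose gaps, the same for every transmit antenna, have total measure at most $1/2$; one transmit and two receive antennas with spectra that fill their bands; and slow fading with more receive than transmit antennas, under the assumptions of Theorem 3. In the last regime the pre-log is the coherent one, whatever the law.

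The single-antenna result needs only the spectrum and the absence of a mass point at zero. With several receive antennas, higher-order dependence between the antennas matters (Note 1). With two transmit antennas, mass points between the sampling instants matter as well (Note 2).

We have not determined whether $\Pi\ge\min\{1,\sum_r\gamma_r\}$ for every spatially independent fading with $m=1$ that satisfies (2). For identical spectra that fill a band of width $W$, the cases not covered here are those with $n\ge3$ and $1/2<W<1-1/(2n)$. For $m\ge2$, we make no comparison with Gaussian fading outside the ranges of Theorems 1 and 3.

## References

[1] T. Koch and A. Lapidoth, "Gaussian fading is the worst fading," in *Proc. IEEE Int. Symp. Inf. Theory*, 2006; arXiv:cs/0601009.

[2] T. Koch and A. Lapidoth, "Gaussian fading is the worst fading," *IEEE Trans. Inf. Theory*, vol. 56, 2010; arXiv:0902.3372.

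[3] A. Lapidoth, "On the asymptotic capacity of stationary Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 437–446, 2005.

[4] T. Koch and A. Lapidoth, "The fading number and degrees of freedom in non-coherent MIMO fading channels: a peace pipe," in *Proc. IEEE Int. Symp. Inf. Theory*, 2005.

[5] R. H. Etkin and D. N. C. Tse, "Degrees of freedom in some underspread MIMO fading channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] A. T. Asyhari, T. Koch, and A. Guillén i Fàbregas, "Nearest neighbor decoding and pilot-aided channel estimation for fading channels," arXiv:1301.1223.

[7] V. I. Morgenshtern, E. Riegler, W. Yang, G. Durisi, S. Lin, B. Sturmfels, and H. Bölcskei, "Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1204.2775.

[8] U. Salim and D. Slock, "MIMO capacity pre-log for flat fading stationary channels with no CSIR," EURECOM publication 2650.

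[9] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1702.00645.

[10] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[11] K. Abed-Meraim, P. Loubaton, and E. Moulines, "A subspace algorithm for certain blind identification problems," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[12] T. Downarowicz, *Entropy in Dynamical Systems*. Cambridge University Press, 2011.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.

[14] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.
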